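\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbf E}
\newcommand{\cN}{\mathcal N}
\newcommand{\cE}{\mathcal E}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\be}{\mathbf e}
\newcommand{\bT}{\mathbf T}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\epsilon}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\dist}{\mathrm{dist}}

\begin{document}
\title{Agnostically Learning Intersections of Margin Halfspaces\\ under Factorizable Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
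Diakonikolas, Ma, Ren and Tzamos (COLT 2025) learn an intersection of two $\gamma$-margin halfspaces in polynomial time when the distribution is factorizable, meaning that the relevant and irrelevant components of an example are independent. Their theorem assumes that every label is correct.

We remove all assumptions on the labels. For every fixed $\mu>0$, we give a $\poly(d,1/\gamma,1/\eps)$-time algorithm with error $(1+\mu)\opt+\eps$ under every factorizable distribution, where $\opt$ is the margin error of the target. The target may be any Boolean function of a constant number of halfspaces, or any convex set in a subspace of constant dimension. Neither factor needs to satisfy a moment, concentration or anti-concentration condition. Known statistical query lower bounds indicate that the exponent must depend on $\mu$.

The algorithm maintains a low-dimensional linear sketch of the data and tests Gaussianity only at the frequencies that the sketch uses. A failed test reveals a relevant direction, an irrelevant direction, or a better sketch. When the tests pass, an isoperimetric argument shows that heavy tails of the irrelevant component cause only a small fraction of the prediction error.
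\end{abstract}

\section{Introduction}

An intersection of two halfspaces labels a point $x\in\R^d$ positive when two affine functions are both positive at $x$. No polynomial-time distribution-free learner is known for this class, even if the examples lie in the unit ball at distance at least $\gamma$ from both hyperplanes. The algorithm of Klivans and Servedio \cite{KS08} is quasi-polynomial in $1/\gamma$.

Diakonikolas, Ma, Ren and Tzamos \cite{DMRT25} obtained running time $\poly(d,1/\gamma,1/\eps)$ for \emph{factorizable} distributions, a model introduced by Vempala and Xiao \cite{VX11}. Here the projection of $x$ on the span $V$ of the normals is independent of its projection on $W=V^\perp$, and both are otherwise arbitrary. Their theorem concerns noiseless labels. We ask whether independence alone also permits learning when the labels are adversarial. We show that it does, with any fixed approximation ratio above one, for the following family of targets.

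\begin{definition}[Regular functions]\label{def:reg}
A Borel function $f:\R^d\to\{\pm1\}$ is \emph{$(k,\Lambda)$-regular} with relevant subspace $V$ if $\dim V\le k$, $f(x)=f(x_V)$, and for every affine map $\iota:\R^k\to\R^d$ and every $r>0$,
\[
\Pr_{u\sim\cN(0,I_k)}[\,f\circ\iota\text{ is not constant on the ball of radius $r$ about }u\,]\le\Lambda r .
\]
\end{definition}

Every Boolean function of $k$ halfspaces is $(k,k)$-regular, since a slab of width $2r$ has Gaussian measure at most $r$. Convex subsets of $V$ are regular with $\Lambda=O_k(1)$. Boolean combinations of a fixed number of fixed-degree polynomial inequalities on $V$ are also regular with constant $\Lambda$. In both cases the $r$-neighborhood of the boundary has volume $O(r)$ in each unit ball (see \cite{Won93} for zero sets of polynomials).

\begin{definition}[Agnostic learning under factorizable distributions]\label{def:problem}
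Let $f$ be an unknown $(k,\Lambda)$-regular function with unknown relevant subspace $V$, and let $W=V^\perp$. The learner receives i.i.d.\ examples $(x,y)\in\R^d\times\{\pm1\}$ such that $|x|\le1$ and $x_V$ is independent of $x_W$. The label may depend on all of $x$ in any way. We write $\err(h)=\Pr[h(x)\ne y]$, and for a given $\gamma\in(0,1)$,
\[
\opt=\Pr[\,f(x')\ne y\text{ for some $x'$ with }|x'-x|<\gamma\,].
\]
\end{definition}

\paragraph{Discussion}
If the distribution has margin $\gamma$ with respect to $f$, then $\opt=\err(f)$. Otherwise, points inside the margin count as noise. With correct labels, each of the two classes is itself factorizable, and \cite{DMRT25} use this to read a direction of $V$ from their moments. Adversarial labels destroy this property. They can create spurious moments in $W$ that far exceed the $\poly(\gamma)$ signal on which that algorithm relies.

\paragraph{Our Contribution and Technical Overview}

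\begin{theorem}[Main Result]\label{th:main}
Fix $k,\Lambda\ge1$ and $\mu\in(0,1)$. In the setting of Definition~\ref{def:problem}, there is an algorithm that, given $\gamma,\eps,\delta\in(0,1)$, uses $\poly(d,1/\gamma,1/\eps,\log(1/\delta))$ examples and time, and with probability at least $1-\delta$ outputs an efficiently evaluable hypothesis $\hat h$ with
\[
\err(\hat h)\le(1+\mu)\opt+\eps .
\]
The polynomial depends only on $k,\Lambda,\mu$.
\end{theorem}

The main theorem of \cite{DMRT25} is the case of an intersection of two halfspaces with $\opt=0$. There is evidence that the exponent must grow as $\mu\to0$. Already for one halfspace under the Gaussian distribution, a statistical query algorithm with this guarantee and $\eps\le\mu$ needs $2^{d^{\Omega(1)}}$ queries or tolerance $d^{-\Omega(1/\mu^2)}$ \cite{DKPZ21,DIKM26}. After rescaling and truncating each factor, that problem falls under Definition~\ref{def:problem} with $\gamma=\eps/\poly(d)$.

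It suffices to find either a good hypothesis or one very accurate direction of $V$. In the second case we cut the space into thin slabs along that direction and recurse with a smaller relevant subspace.

To reach one of these outcomes, we maintain a $k\times d$ matrix $M$, called a \emph{sketch}. The vector $Mx=Mx_V+Mx_W$ is a signal plus independent noise, and we keep the noise covariance close to the identity. Suppose that the best classifier based on the sketch is far from optimal. We then condition on a value of the sketch and on a label, and find a direction that increases the signal-to-noise ratio by a constant factor. Each such step succeeds with constant probability. After logarithmically many steps the sketch contains an accurate direction, so polynomially many restarts suffice.

The main difficulty is the tail of $Mx_W$. Tests of constantly many moments give only polynomial tail bounds. Points can therefore \emph{leak} from a heavy region into a distant light region with the opposite label. Their mass may exceed $\opt$, and, being a rare event of an arbitrary distribution, they need not reveal any useful direction. We control them in two steps.
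\begin{enumerate}[leftmargin=*,nosep]
\item We test the characteristic function along the rows of $M$, both for the distribution and for its exponential tilts. By independence, every failed test yields progress.
\item When the tests pass, we charge each leaked point to a piece of the decision boundary that it crossed. This bounds the leaked mass by a small \emph{fraction} of the Bayes error of the sketch, as a multiplicative guarantee requires.
\end{enumerate}

\begin{algorithm}[h]
\caption{\textsc{AgnosticFactorizable} (Outline)}
\begin{enumerate}[leftmargin=*,nosep]
\item Start with $M=0$. For logarithmically many rounds, run the Fourier tests, record candidate directions and the best classifier based on the sketch, and improve $M$. Restart polynomially many times.
\item For each recorded direction, cut the space into thin slabs and recurse in each slab.
\item Return the hypothesis with the smallest error on fresh examples.
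\end{enumerate}
\end{algorithm}

\subsection{Related Work}

\paragraph{Learning Intersections of Halfspaces}
Without distributional assumptions, Alman, Patel and Servedio \cite{APS26} learn functions of $k$ halfspaces in time $2^{\sqrt d(\log d)^{O(k)}}$. Patel and Vempala \cite{PV26} learn intersections with a margin in time $2^{O(\sqrt{d\log(1/\gamma)\log k})}$, up to polynomial factors. These results, like \cite{KS08,VX11,DMRT25}, assume correct labels.

\paragraph{Approximate Agnostic Learning}
Localization gives error $O(\opt)+\eps$ for homogeneous halfspaces under isotropic log-concave distributions \cite{ABL17}. Daniely \cite{Dan15} achieved ratio $1+\mu$ on the sphere, and asked for extensions to other distributions and to intersections. For functions of $k$ halfspaces, ratio $1+\mu$ is known in time quasi-polynomial in $1/\eps$ under log-concave marginals \cite{DKM26} and under marginals that are smooth with respect to a Gaussian \cite{DIKM26}. These assumptions constrain every direction, so they do not cover an arbitrary irrelevant factor. We are not aware of an earlier agnostic guarantee for general factorizable distributions.

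\paragraph{Techniques That We Build On}
Extracting a direction from a random contraction of a block-diagonal tensor, and then cutting into slabs, is taken from \cite{DMRT25}. Derivatives of the logarithm of the characteristic function are the basis of Fourier PCA \cite{GVX14}. Improving a subspace through conditional Hermite moments follows \cite{DIKZ25}, and localizing by Gaussian rejection sampling follows \cite{DKS18}. One of our two filters adapts the subspace isotropic filter of \cite{DKKLT21}. Testing only the properties that a learner needs is in the spirit of \cite{RV23}. The new ingredients are the tests along the sketch and the bound on leaked mass.

\paragraph{Organization}
Section~\ref{sec:structure} states the structural result. Section~\ref{sec:direction} turns it into procedures that find directions, and Section~\ref{sec:local} assembles the learner. All proofs are in the appendix.

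\section{Structural Result for Sketches of Factorizable Distributions}\label{sec:structure}

Throughout, $n$ is a sufficiently large size parameter. The small constants $\alpha,\rho,c_0$ and the large constants $j,C,K_1$ are fixed in Appendix~\ref{app:prelim}. We set $L=1000k\log n$ and $R=\sqrt{K_1L}$. The letter $g$ denotes an independent standard Gaussian vector, and $\cN$ denotes standard Gaussian measure. For a polynomial $F$, $\|F\|$ is its $L_2(\cN)$ norm.

A \emph{normalized instance} consists of a regular $f$ and a pair $(x,y)$ in dimension $d'\le n$, with $x_V$ independent of $x_W$, $\E x=0$, $\E xx^\top=I$, and $\E|x|^t\le O_t(n^t)$ for all $t$. A \emph{sketch} is a matrix $M\in\R^{k\times d'}$ with $\|M\|\le n$. Let $U$ be its row space, and let $M_V,M_W$ be obtained by projecting its rows on $V,W$. Define
\begin{gather*}
a=M_Vx,\qquad b=M_Wx,\qquad Z=a+b+\rho g,\\
\Gamma=M_VM_V^\top,\qquad B=M_WM_W^\top,\qquad \Sigma=\Gamma+B+\rho^2I,\qquad |\theta|_\Sigma^2=\theta^\top\Sigma\theta .
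\end{gather*}
The learner can compute $Z$ and $\Sigma$. The sketch is \emph{balanced} if $I/2\preceq B\preceq2I$. The directions that it is missing form the subspace $V'=(U+V)\cap U^\perp$, of dimension at most $k$. The \emph{gain} of a unit vector $\be\perp U$ is $|\be_{V'}|$.

We need two conditions on the unlabeled data, one at low and one at high frequencies.

\begin{definition}[Matched sketch]
$M$ is \emph{$R$-matched} if the following holds for all $\xi\in U$ with $|\xi|\le R$ and all polynomials $F$ on $W$ of degree at most $C$ with $\|F\|\le1$. Both $\E e^{i\xi\cdot x_V}$ and $\E[F(x_W)e^{i\xi\cdot x_W}]$ are within $e^{-R^2}$ of their values for standard Gaussian $x$.
\end{definition}

Let $\Omega_V=\{|\Sigma^{-1/2}a|\le3R\}$ and $\Omega_W=\{|\Sigma^{-1/2}b|\le3R\}$. Let $D_V^\theta$ and $D_W^\theta$ be the laws of $x_V$ and $x_W$, reweighted by
$\one_{\Omega_V}e^{\theta\cdot a-\theta^\top\Gamma\theta/2}$ and $\one_{\Omega_W}e^{\theta\cdot b-\theta^\top B\theta/2}$ respectively. Write $\varphi_V^\theta,\varphi_W^\theta$ for their Fourier transforms, and $\varphi^\theta=\varphi_V^\theta\varphi_W^\theta$.

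\begin{definition}[Flat sketch]\label{def:flat}
$M$ is \emph{flat} if $|\varphi^\theta(M^\top\tau)|\le e^{-L/4}$ whenever $|\theta|_\Sigma\le\sqrt L$, $|\tau|_\Sigma\ge\sqrt L$ and $|\tau|\le c_0$.
\end{definition}

Under these conditions, a suboptimal sketch has many conditional distributions with the following property. We write $S^\alpha$ for the $\alpha$-neighborhood of a set $S$.

\begin{definition}[Witness]\label{def:witness}
A distribution $\cQ$ on $U^\perp$ has a \emph{$K$-witness} if there are a measure $\cP\le\cQ$ and a Borel set $S\subseteq V'$ such that
\begin{enumerate}[nosep]
\item $\cP(x_{V'}\in S)\ge\cN(S^\alpha)+4\alpha$, and
\item $\int F^2\,d\cP\le K\|F\|^2$ for every polynomial $F$ on $(U+V)^\perp$ of degree at most $j$.
\end{enumerate}
\end{definition}

Let $m_s$ be the density of $Z$ on the event $\{y=s\}$. Then $\Psi=\int\min(m_+,m_-)$ is the smallest error of any classifier based on $Z$.

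\begin{theorem}[Structural result]\label{th:structure}
There is a constant $K_*$ with the following property. Let $M$ be a balanced, $R$-matched and flat sketch of a normalized instance, with $\Psi\ge(1+\mu)\err(f)+1/n$. Then there is a set $\mathcal G\subseteq\R^k$ with $\int_{\mathcal G}\min(m_+,m_-)\ge\mu\Psi/16$ such that, for every $z\in\mathcal G$,
\begin{enumerate}[nosep]
\item $m_+(z),m_-(z)\ge1/\poly(n)$, and
\item for some $s\in\{\pm1\}$, the law of $x_{U^\perp}$ given $Z=z$ and $y=s$ has a $K_*$-witness.
\end{enumerate}
\end{theorem}

The witness consists of correctly labeled points that have not leaked. Its first property holds because $f$ predicts the label better than any constant does at $z$. Its second property comes from independence. The constant $K_*$ stays bounded even when the label $s$ is very rare at $z$.

\section{Relevant Direction Extraction}\label{sec:direction}

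Each algorithm in this section receives a sketch and samples from a normalized instance. ``Constant probability'' means at least a positive constant depending only on $k,\Lambda,\mu$.

\subsection{Extraction with a Mismatched Sketch}

Derivatives of $\log\E e^{i\xi\cdot x}$ split into a $V$-block and a $W$-block. A non-Gaussian $V$-block reveals a relevant direction. A non-Gaussian $W$-block identifies directions that can be discarded.

\begin{theorem}\label{th:match}
Given a sketch $M$ and $\eta\in(0,1)$, a $\poly(n/\eta)$-time algorithm outputs a list of unit vectors, a subspace $G$, and a sketch $M'$ with rows in $G$. With constant probability, one of the following holds.
\begin{enumerate}[label=(\roman*),nosep]
\item The list contains a vector within distance $\eta$ of $V$.
\item $\|M'_V-M_V\|\le\eta$ and $\|M'_W\|\le\|M_W\|+\eta$. Moreover, there is an orthogonal map $O$ with $\|O-I\|\le\eta$ and $OV\subseteq G$, such that $M'$ is $2R$-matched for $(Ox)_G$ with relevant subspace $OV$.
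\end{enumerate}
\end{theorem}

\subsection{Extraction with a Matched Sketch}

Once the sketch is matched, either a failure of flatness or a witness gives a useful direction.

\begin{lemma}\label{lm:notflat}
If $M$ is balanced and $R$-matched but not flat, a $\poly(n)$-time algorithm finds, with constant probability, a unit vector $\be\perp U$ of gain at least $1/2$.
\end{lemma}

\begin{lemma}\label{lm:witness}
There is a constant $c_1\in(0,1/2)$ with the following property. Suppose that $\cQ$ has a $K_*$-witness and that its moments of each fixed order are at most $\poly(n)$. From samples of $\cQ$, a $\poly(n)$-time algorithm finds, with constant probability, a unit vector $\be\perp U$ of gain at least $c_1$.
\end{lemma}

We measure progress by $\Phi(M)=\log\det(I+\Gamma)$. A vector of constant gain can be merged into the sketch by guessing constantly many numbers to constant precision.

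\begin{lemma}\label{lm:update}
There is a constant $\kappa\in(0,1)$ with the following property. Suppose that $I/2\preceq B\preceq(1+\kappa)I$ and that $\be$ has gain at least $c_1$. Let $M^+$ be $M$ with the row $\be^\top$ appended. Let $A\in\R^{k\times(k+1)}$ have independent entries uniform in $[-2/\sqrt\kappa,2/\sqrt\kappa]$. With constant probability, $M'=AM^+$ satisfies $\|M'_W\|\le1$ and $\Phi(M')\ge\Phi(M)+c_1^2/4$.
\end{lemma}

\section{Localization with a Relevant Direction and Agnostic Learning}\label{sec:local}

For $\sigma\in(0,1]$, a \emph{$\sigma$-smoothed instance} is a pair $(x_0+\sigma g,y)$, where $(x_0,y)$ and $f$ are as in Definition~\ref{def:problem}. Errors are measured on the smoothed pair. Hypotheses may be randomized for now. Iterating the procedures of Section~\ref{sec:direction} gives the following dichotomy.

\begin{theorem}\label{th:dichotomy}
Given a $\sigma$-smoothed instance, an algorithm running in time $\poly(d/(\sigma\eps\eta),\log(1/\delta))$ outputs a list of hypotheses and unit vectors. With probability $1-\delta$, the list contains a hypothesis of error at most $(1+\mu)\err(f)+\eps$ or a unit vector within distance $\eta$ of $V$.
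\end{theorem}

Conditioning on a thin slab whose normal lies in $V$ preserves independence and removes one relevant dimension. Errors add over the slabs, so the approximation ratio does not deteriorate.

\begin{theorem}\label{th:smooth}
A $\sigma$-smoothed instance can be learned to error $(1+\mu)\err(f)+\eps$, with probability $1-\delta$, in time $\poly(d/(\sigma\eps),\log(1/\delta))$.
\end{theorem}

The margin is used only to pass from the original instance to a smoothed one (Appendix~\ref{app:main}).

\section{Conclusion}

Independence of the relevant and irrelevant components is enough for a polynomial-time approximation scheme under adversarial labels. Our learner is improper. Some of its constants come from compactness, so we give no explicit bound on the exponent. It would be interesting to determine its dependence on $k$ and $\mu$, and to tolerate corruption of the examples as well as the labels. The distribution-free problem for two margin halfspaces remains open.

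\appendix
\section*{Appendix}

\paragraph{Structure of Appendix}
Appendix~\ref{app:prelim} fixes conventions and constants. Appendices~\ref{app:structure}, \ref{app:direction} and \ref{app:local} prove the results of Sections~\ref{sec:structure}, \ref{sec:direction} and \ref{sec:local}. Appendix~\ref{app:main} proves Theorem~\ref{th:main}.

\section{Preliminaries and Notations}\label{app:prelim}

We write $|\cdot|$ for the Euclidean norm and $x_E$ for the projection of $x$ on a subspace $E$. Matrices carry the operator norm and tensors the Frobenius norm. We count real arithmetic operations. Eigendecompositions and convex programs are needed only to inverse-polynomial accuracy. A subroutine is aborted if it exceeds its stated time bound. We use two standard facts.

\begin{fact}[Method of moments]\label{fact:mom}
\begin{enumerate}[label=(\roman*),nosep]
\item For every $\alpha>0$ there is $j\ge1$ such that the following holds in dimension at most $k$. If the means under a distribution $\cQ$ of the orthonormal Hermite polynomials of degrees $1,\dots,j$ have $\ell_2$ norm at most $1/j$, then $\cQ(S)\le\cN(S^\alpha)+\alpha$ for all Borel $S$.
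\item For all $\rho\in(0,1)$ and $T$ there is $C$ such that the following holds. Suppose that the moments of degrees $0,\dots,C$ of a measure on $\R^k$ are within $1/C$ of those of $\cN(0,B)$, where $I/2\preceq B\preceq2I$. Then its convolution with $\cN(0,\rho^2I)$ has density at least $\frac12(6\pi)^{-k/2}e^{-|z|^2}$ at every $z$ with $|z|\le T$.
\end{enumerate}
\end{fact}

Indeed, in a sequence of counterexamples, the moments along a subsequence would converge to those of a Gaussian. That subsequence would converge weakly. This gives convergence in the Prokhorov metric and uniform convergence of the smoothed densities, a contradiction.

\begin{fact}[Stability]\label{fact:tv}
Let $x=x_1+\sigma g\in\R^{d'}$, with $g$ independent of $(x_1,y)$. If $\|A-I\|\le\zeta$ and $|t|\le\zeta$, where $\zeta\le1/2$, then $(Ax+t,y)$ and $(x,y)$ have total variation distance $O(\zeta\sqrt{d'}+\zeta(1+\E|x_1|)/\sigma)$.
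\end{fact}

This follows by conditioning on $(x_1,y)$ and comparing two Gaussians.

\paragraph{Order of Constants}
The absolute constant $c_0$ is fixed in \eqref{eq:stein}. The others are chosen in this order.
\begin{enumerate}[nosep]
\item Set $\alpha=\mu/(200\Lambda)$ and take $j$ from Fact~\ref{fact:mom}(i).
\item Take $\rho$ sufficiently small in terms of $k,\Lambda,\mu$, and set $T=\rho^{-1/2}$.
\item Take $C\ge\max(2j,4k)$ large enough for Fact~\ref{fact:mom}(ii).
\item Determine $K_*,c_1,\kappa$ in turn. Finally take $K_1$ sufficiently large.
\end{enumerate}
We assume that $n$ is large in terms of all of these. In Appendix~\ref{app:structure}, the letters $K$ and $c$ without subscripts denote positive constants that depend \emph{only on $k$} and may change from line to line.

\section{Omitted Proofs from Section~\ref{sec:structure}}\label{app:structure}

Throughout this appendix, $M$ is balanced and $R$-matched. Put $\nu=e^{-R^2/10}$ and $\cE=\{z:|\Sigma^{-1/2}z|\le\sqrt L\}$.

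\subsection{Exponential Tilts}

\begin{lemma}\label{lm:tilt}
The events $\Omega_V,\Omega_W$ each have probability at least $1-\nu$. Let $|\theta|_\Sigma,|\tau|_\Sigma\le4\sqrt L$, $\deg F\le C$ and $\|F\|\le1$. Then $\E[\one_{\Omega_V}e^{(\theta+i\tau)\cdot a}]$ and $\E[\one_{\Omega_W}F(x_W)e^{(\theta+i\tau)\cdot b}]$ are within $\nu$ of the corresponding untruncated expectations for standard Gaussian $x$.
\end{lemma}

\begin{proof}
We treat $W$; the proof for $V$ is the same with $F=1$. Let $u=\Sigma^{-1/2}b$ and $\lambda=\Sigma^{1/2}(\theta+i\tau)$, so that $|\lambda|\le R/100$. Define $\chi(u)=\Pr_g[|u+g|\le2R]$ and $\psi(u)=e^{\lambda\cdot u}\chi(u)$. Since $\chi$ is the convolution of a ball with a Gaussian,
\[
|\hat\psi(\omega)|\le KR^k\exp\big(0.021R^2-|\omega-\operatorname{Im}\lambda|^2/2\big).
\]
Expand $\E[F\psi(u)]$ by Fourier inversion. For $|\omega|\le R$, the vector $\xi=M^\top\Sigma^{-1/2}\omega$ has norm at most $R$, so the matching condition applies. For $|\omega|>R$, use the displayed decay and $\E F^2\le\poly(n)$. It follows that $\E[F\psi(u)]$ is within $e^{-R^2/3}$ of its Gaussian value.

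Taking $\lambda=0$ and $F=1$ gives $\E[1-\chi(u)]\le2e^{-R^2/3}$. Outside $\Omega_W$ we have $\chi\le1/2$ and $|\psi|\le e^{-R^2/3}$. In particular, $\Pr[\Omega_W^c]\le4e^{-R^2/3}$. On $\Omega_W$ we have $|e^{\lambda\cdot u}-\psi(u)|\le e^{0.03R^2}(1-\chi(u))$. By Cauchy--Schwarz, replacing $\psi(u)$ by $\one_{\Omega_W}e^{\lambda\cdot u}$ changes the expectation by at most $\poly(n)e^{0.03R^2-R^2/6}\le\nu/10$. The same bound holds in the Gaussian case, where Cauchy--Schwarz also removes the indicator at a cost of $\nu/10$.
\end{proof}

We record four consequences, for $|\theta|_\Sigma\le\sqrt L$. Tilting a Gaussian shifts its mean, so for $\deg F\le C$ and $|\tau|_\Sigma\le\sqrt L$,
\begin{align}
\int F(x_W-M_W^\top\theta)\,dD_W^\theta&=\E F(g_W)\pm\poly(n)\,\nu\|F\|,\label{eq:mom}\\
\varphi_V^\theta(M^\top\tau)&=\exp(i\tau^\top\Gamma\theta-\tau^\top\Gamma\tau/2)\pm\nu .\label{eq:low}
\end{align}
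The analogue of \eqref{eq:low} holds for $W$, with $B$ in place of $\Gamma$. Next, apply Chernoff's bound to each coordinate of $\Sigma^{-1/2}a$, $\Sigma^{-1/2}b$ and $\rho\Sigma^{-1/2}g$. Each of these vectors has norm at most $\sqrt L/6$, except with probability $n^{-3}$. Hence
\begin{equation}\label{eq:tail}
\Pr[a\notin\cE/2\text{ or }Z\notin\cE/2]\le n^{-2}.
\end{equation}
Finally, let $\xi=M^\top\tau$ and $w=x_W-M_W^\top\theta$. Expand $e^{i\xi\cdot w}$ to first order and use \eqref{eq:mom} up to degree four. Up to errors $O(|\tau|^2)+\poly(n)\nu$, this gives $\int e^{i\xi\cdot w}dD_W^\theta=1$ and $\int iw\,e^{i\xi\cdot w}dD_W^\theta=-\xi_W$. The implied constant is absolute, as one sees by testing against unit vectors. So for a small absolute constant $c_0$ and all $|\tau|\le c_0$,
\begin{equation}\label{eq:stein}
|\varphi_W^\theta(\xi)|\ge1/2,\qquad\big|\nabla\log|\varphi_W^\theta|(\xi)+\xi_W\big|\le|\tau|/200+\poly(n)\nu .
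\end{equation}

\subsection{Local Density Estimates}

For the rest of Appendix~\ref{app:structure}, $M$ is also flat. Let $v_0=\det(I+\Gamma)^{-1/2}$, and note that $v_0\ge cn^{-k}$.

\begin{lemma}\label{lm:balls}
There is $K_0$, depending only on $k$, such that for all $|\theta|_\Sigma\le\sqrt L$ and $z\in\R^k$,
\[
D_V^\theta(|a-z|\le1)\le K_0v_0,\qquad D_V^\theta(|a-\Gamma\theta|\le K_0)\ge v_0/K_0 .
\]
\end{lemma}

\begin{proof}
Let $a^\circ\sim\cN(\Gamma\theta,\Gamma)$. For $|\tau|\le c_0$, the value $\varphi_V^\theta(M^\top\tau)$ is within $3e^{-L/4}$ of $\E e^{i\tau\cdot a^\circ}$. If $|\tau|_\Sigma\le\sqrt L$, this is \eqref{eq:low}. Otherwise both terms are small: the first by flatness and \eqref{eq:stein}, the second because $\tau^\top\Gamma\tau\ge L-1$.

Fix a Schwartz function $\psi\ge0$ that is at least $1$ on the unit ball and has Fourier support in the ball of radius $c_0$. Then $\int\psi(a-z)\,dD_V^\theta=\E\psi(a^\circ-z)\pm Ke^{-L/4}$, and the error is $o(v_0)$. The main term is at most $K\int_{|\tau|\le c_0}e^{-\tau^\top\Gamma\tau/2}d\tau\le Kv_0$, which proves the first bound. At $z=\Gamma\theta$ the main term is at least $\Pr[|a^\circ-\Gamma\theta|\le1]\ge cv_0$. By the first bound and the decay of $\psi$, the region $|a-\Gamma\theta|>K_0$ contributes at most half of this when $K_0$ is large. As $\psi$ is bounded, the second bound follows.
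\end{proof}

For $z\in\R^k$, set $\theta(z)=\Sigma^{-1}z$ and $p(z)=v_0\exp(-z^\top\Sigma^{-1}z/2)$. We have
\begin{equation}\label{eq:lip}
|\theta(z)-\theta(z')|\le2|z-z'|,\qquad z-\Gamma\theta(z)=(B+\rho^2I)\theta(z).
\end{equation}
For $z\in\cE$ and $\theta=\theta(z)$, let $h(z)$ be the label $s$ maximizing $D_V^\theta(f=s,\ |a-\Gamma\theta|\le K_0)$. This function is used only in the analysis. For a random variable $X$, let $\langle X\rangle_z$ be $\E[X\mid Z=z]$ times the density of $Z$ at $z$. Let $q_s(z)=\langle\one_{f=s}\rangle_z$ and $\Psi_f=\int\min(q_+,q_-)$.

\begin{lemma}\label{lm:dens}
Let $z\in\cE$ and $\theta=\theta(z)$.
\begin{enumerate}[label=(\alph*),nosep]
\item If $\deg F\le C/2$, then $\langle F(x_W-M_W^\top\theta)^2(1+|g-\rho\theta|)^{4k}\rangle_z\le K\rho^{-k}p(z)\|F\|^2$.
\item $q_{h(z)}(z)\ge c\,p(z)$.
\item $\Pr[f=h(z),\ |a-\Gamma\theta|\le K_0]\ge c\,p(z)e^{|\theta|^2/8}$.
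\item Let $z'\in\R^k$ and $r\le T$. If an event $E$ is determined by $x_V$ and implies $|a-z'|\le r$, then $\langle\one_E\rangle_{z'}\ge ce^{-r^2}\Pr[E]$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\phi_\rho$ be the density of $\cN(0,\rho^2I)$, and put $\bar a=a-\Gamma\theta$ and $\bar b=b-B\theta$. Given $Z=z$, we have $\rho(g-\rho\theta)=-(\bar a+\bar b)$. Completing the square shows that, on $\Omega_V\cap\Omega_W$,
\[
\phi_\rho(z-a-b)\,d\Pr=e^{-|\theta|_\Sigma^2/2}\,\phi_\rho(\bar a+\bar b)\,dD_V^\theta\,dD_W^\theta .
\]

For (a), note that $\phi_\rho(u)(1+|u|/\rho)^{4k}\le K\rho^{-k}e^{-|u|^2/4}$. By Lemma~\ref{lm:balls}, integrating over $x_V$ gives at most $K\rho^{-k}v_0$, for each $x_W$. By \eqref{eq:mom}, integrating $F^2$ over $x_W$ gives at most $2\|F\|^2$. By Cauchy--Schwarz, the complement of $\Omega_V\cap\Omega_W$ contributes at most $\poly(n)\sqrt\nu\|F\|^2\le p(z)\|F\|^2$.

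For (b), the event $\{f=h(z),|\bar a|\le K_0\}$ has $D_V^\theta$-measure at least $v_0/(2K_0)$. On it, $\int\phi_\rho(\bar a+\bar b)\,dD_W^\theta\ge c$ by \eqref{eq:mom} and Fact~\ref{fact:mom}(ii), since $K_0\le T$.

For (c), undo the tilt on the same event. Its probability is at least $cv_0\exp(-\theta^\top\Gamma\theta/2-K_0|\theta|)$. Now use $\theta^\top\Gamma\theta\le|\theta|_\Sigma^2-|\theta|^2/2$.

Part (d) is Fact~\ref{fact:mom}(ii) applied to $b$. This vector is independent of $x_V$, and its moments are controlled by the matching condition at $\xi=0$.
\end{proof}

\subsection{The Leaked Mass Is a Small Fraction of the Bayes Error}

Let $\Delta=|b|+|g|$. It is independent of $x_V$, and it satisfies $|Z-a|\le\Delta$ and $\E\Delta^{4k}\le K$. Call a point \emph{leaked} if $Z\in\cE$, $f(x)\ne h(Z)$ and $\Delta>T$.

\begin{lemma}\label{lm:leak}
A point is leaked with probability at most $K\sqrt\rho\,\Psi_f+n^{-2}$.
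\end{lemma}

\begin{proof}
Partition $\R^k$ into unit cubes $Q$ with centers $z_Q$, and write $\theta_Q=\theta(z_Q)$. Call $Q$ \emph{mixed} if $h$ takes both values on the points of $\cE$ within distance $2\sqrt k$ of $z_Q$. Give $Q$ the weight $w(Q)=p(z_Q)e^{|\theta_Q|^2/20}$. Within distance $2\sqrt k$ of $z_Q$, the function $p$ varies by a factor of at most $e^{K(1+|\theta_Q|)}$. Thus
\begin{equation}\label{eq:weight}
p(z)(1+|\theta(z)|)^{4k}\le Kw(Q)\qquad(z\in Q).
\end{equation}
Parts (d) and (a) of Lemma~\ref{lm:dens} give
\begin{equation}\label{eq:cube}
\Pr[a\in Q]\le K\rho^{-k}p(z)\qquad(z\in Q\cap\cE).
\end{equation}

\emph{Step 1: the mixed cubes have total weight at most $K\Psi_f$.}
Let $Q$ be mixed. By Lemma~\ref{lm:dens}(c) and \eqref{eq:lip}, for both labels $s$,
\[
\Pr[f=s,\ |a-\Gamma\theta_Q|\le K]\ge c\,p(z_Q)e^{|\theta_Q|^2/10}.
\]
By part (d), $\min(q_+,q_-)\ge c\,w(Q)e^{|\theta_Q|^2/20}$ on the unit ball about $\Gamma\theta_Q$. Every $z$ in that ball satisfies $|z-z_Q|\le1+3|\theta_Q|$. Therefore
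\[
\sum_{Q\text{ mixed}}w(Q)\le K\int\min(q_+,q_-)(z)\sum_Qe^{-c|z-z_Q|^2}\,dz\le K\Psi_f .
\]

By \eqref{eq:tail}, at a cost of $n^{-2}$ we may consider only points with $a,Z\in\cE/2$. Such a point, if leaked, satisfies $f(x)\ne h(a)$ or $h(a)\ne h(Z)$.

\emph{Step 2: points with $f(x)\ne h(a)$.}
We first bound $\Pr[a\in\cE/2,\ f(x)\ne h(a)]$. By \eqref{eq:weight}, \eqref{eq:cube} and Step 1, mixed cubes contribute at most $K\rho^{-k}\Psi_f$. If the cube of $a$ is not mixed, then $h$ is constant on the unit ball about $a$. Given $x_V$, the point $Z$ lands in this ball with probability at least $c$. So the other cubes contribute at most $K\Pr[Z\in\cE,\ f(x)\ne h(Z)]$. Parts (a) and (b) of Lemma~\ref{lm:dens} give $q_{-h(z)}(z)\le K\rho^{-k}\min(q_+,q_-)(z)$, so this is again at most $K\rho^{-k}\Psi_f$. Since $\Delta$ is independent of $x_V$, the leaked points of this type have probability at most $K\rho^{-k}T^{-4k}\Psi_f$.

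\emph{Step 3: points with $h(a)\ne h(Z)$.}
The segment from $a$ to $Z$ lies in $\cE$. It contains two points at distance at most $1$ where $h$ differs, and hence a point $z^*$ of a mixed cube. Fix a mixed cube $Q$ and $\lambda\in\{T,2T,4T,\dots\}$. We bound the probability that $z^*\in Q$ and $\lambda<\Delta\le2\lambda$. In that case both $a$ and $Z$ are within distance $3\lambda$ of $z_Q$.

Suppose first that $p(a)\le p(z^*)$. By \eqref{eq:weight} and \eqref{eq:cube}, $a$ lies in one of at most $K\lambda^k$ cubes, each of probability at most $K\rho^{-k}w(Q)$. Independently, $\Delta>\lambda$ has probability at most $K\lambda^{-4k}$. This case contributes at most $K\rho^{-k}\lambda^{-3k}w(Q)$.

Suppose next that $p(a)>p(z^*)$. Then the concave quadratic $\log p$ is decreasing at $z^*$ along the segment toward $Z$. Since $\Sigma\succeq I/2$,
\[
p(Z)\le p(z^*)\exp\big(-|\theta(Z)-\theta(z^*)|^2/4\big).
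\]
Together with \eqref{eq:weight}, this gives $p(Z)(1+|\theta(Z)|)^{4k}\le Kw(Q)$. Also $\Delta\le|b-B\theta|+|g-\rho\theta|+3|\theta|$, so Lemma~\ref{lm:dens}(a) gives
\[
\langle\Delta^{4k}\rangle_z\le K\rho^{-k}p(z)(1+|\theta(z)|)^{4k}\qquad(z\in\cE).
\]
Apply Markov's inequality and integrate over the possible values of $Z$, a set of volume at most $K\lambda^k$. This case also contributes at most $K\rho^{-k}\lambda^{-3k}w(Q)$.

Summing over $\lambda$ and $Q$ gives $K\rho^{-k}T^{-3k}\Psi_f=K\rho^{k/2}\Psi_f$. With Step 2, this proves the lemma.
\end{proof}

\subsection{Proof of Theorem~\ref{th:structure}}

Write $m=\min(m_+,m_-)$, $o(z)=\langle\one_{y\ne f}\rangle_z$ and $\ell(z)=\langle\one_{\rm leaked}\rangle_z$. By assumption, $\int o\le(1-\mu/2)\Psi$ and $\Psi\ge1/n$. Also $\Psi_f\le\Psi+\err(f)\le2\Psi$. For small $\rho$, Lemma~\ref{lm:leak} gives $\int(o+\ell)\le(1-3\mu/8)\Psi$. By Markov's inequality, the set on which
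\begin{equation}\label{eq:good}
o(z)+\ell(z)\le(1-\mu/4)\,m(z)
\end{equation}
has $m$-mass at least $\mu\Psi/8$. Remove from it the points outside $\cE$ and the points with $m(z)<n^{-2}/\mathrm{vol}(\cE)$. This loses $m$-mass at most $2n^{-2}\le\mu\Psi/16$. Let $\mathcal G$ be what remains. Since $\mathrm{vol}(\cE)\le\poly(n)$, the first conclusion holds.

Fix $z\in\mathcal G$, and write $\theta=\theta(z)$ and $h=h(z)$. By \eqref{eq:good}, $q_s(z)\le m_s(z)+o(z)\le2m_s(z)$. In particular, $m_h(z)\ge c\,p(z)$. Define the events
\[
E_h=\{y=f=h,\ |g-\rho\theta|\le T\},\qquad E_{-h}=\{y=f=-h,\ \Delta\le T\}.
\]
Let $\cP_s$ be the part of the law of $x_{U^\perp}$, given $Z=z$ and $y=s$, that comes from $E_s$. Its mass is $r_s=\langle\one_{E_s}\rangle_z/m_s(z)$. By \eqref{eq:good} and Lemma~\ref{lm:dens}(a),
\[
(1-r_+)+(1-r_-)\le\frac{o(z)+\ell(z)}{m(z)}+K\rho^{-k}T^{-4k}\le1-\mu/8 .
\]
Thus $r_++r_-\ge1+\mu/8$, and each $r_s$ is at least $\mu/8$.

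\emph{Both measures have the second witness property.}
Let $F$ be a polynomial on $(U+V)^\perp$ of degree at most $j$. The rows of $M_W=M-M_V$ lie in $U+V$, so $F$ is unchanged by the shift $M_W^\top\theta$. For $s=h$, Lemma~\ref{lm:dens}(a) gives $\int F^2d\cP_h\le K\rho^{-k}\|F\|^2$. For $s=-h$, the event $E_s$ forces $|a-z|\le T$. Independence and Lemma~\ref{lm:dens}(d) then give
\[
\langle\one_{E_s}F^2\rangle_z\le K\rho^{-k}\Pr[f=s,\ |a-z|\le T]\;\E F(x_W)^2\le K\rho^{-k}e^{T^2}q_s(z)\|F\|^2 .
\]
As $q_s(z)\le2m_s(z)$, we may take $K_*=K\rho^{-k}e^{T^2}$. It remains to prove the first property for one label.

\emph{Case 1: $|\theta|\le T/\rho$.}
On both events $|g|\le2T$, so $|Mx-z|\le2\sqrt\rho$. For $t\in V'$, define $f'(t)=f(M^\top(MM^\top)^{-1}z+t)$. The vector $u=M_W^\top B^{-1}(z-Mx)$ lies in $W$, has norm less than $3\sqrt\rho\le\alpha$, and satisfies $M(x+u)=z$. Hence $f(x)=f(x+u)=f'(x_{V'}+u_{V'})$. So $\cP_s$ is supported on $\{x_{V'}\in S_s\}$, where $S_s=\{f'=s\}^\alpha$. By regularity,
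\[
\cN(S_+^\alpha)+\cN(S_-^\alpha)\le1+2\Lambda\alpha .
\]
Since $r_++r_-\ge1+25\Lambda\alpha$, some $s$ has $r_s\ge\cN(S_s^\alpha)+4\alpha$.

\emph{Case 2: $|\theta|>T/\rho$.}
Take $s=-h$, so that $|b|,|g|\le T$ on $E_s$. Splitting $x$ along $U$ and $U^\perp$ gives
\[
b=B(MM^\top)^{-1}Mx+M_Wx_{V'} .
\]
Since $Mx=(MM^\top+\rho^2I)\theta-\rho g$, we have $|(MM^\top)^{-1}Mx|\ge|\theta|-2\rho T\ge|\theta|/2$. Hence $\sqrt2|x_{V'}|\ge|\theta|/4-T\ge2T$. Take $S=\{t\in V':|t|\ge T\}$. Then $\cN(S^\alpha)\le\alpha$, while $\cP_s(x_{V'}\in S)=r_s\ge5\alpha$. \qed

\section{Omitted Proofs from Section~\ref{sec:direction}}\label{app:direction}

\subsection{Proof of Theorem~\ref{th:match}}

Let $\varphi(\xi)=\E e^{i\xi\cdot x}$. Wherever $\varphi\ne0$, independence makes each derivative tensor $\nabla^t\log\varphi$ the sum of a tensor on $V$ and a tensor on $W$. Choose $\beta=e^{-K_2R^2}$ and then $\zeta=(\beta\eta/n)^{K_3}$, for large constants $K_2,K_3$. Put $\lambda_0=\beta^2/(2n)$.

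\paragraph{The Algorithm}
Start with $Y=0$ and $G=\R^{d'}$. Scan a $\beta^2$-net of the ball of radius $2R$ in the row space of $M$, in order of increasing norm. At each point, estimate the real and imaginary parts of $\nabla^t\log\varphi$, for $3\le t\le C$, to accuracy $\zeta^2$. These tensors are always computed in the original space $\R^{d'}$. If some estimate $\hat\bT$, restricted to $G$, has norm greater than $\beta$, do the following and restart the scan.
\begin{enumerate}[nosep]
\item Add to the list the eigenvectors of the matrix $\hat\bT(g,\dots,g,\cdot,\cdot)$, for a fresh Gaussian $g$.
\item View $\hat\bT$ as a $d'\times(d')^{t-1}$ matrix and add $\hat\bT\hat\bT^\top$ to $Y$.
\item Choose a threshold in $[\lambda_0/2,\lambda_0]$ at distance $\Omega(\lambda_0/n)$ from the spectrum of $Y$. Let $G$ be spanned by the eigenvectors below the threshold, and project the rows of $M$ on $G$.
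\end{enumerate}
When a scan finishes, output the list, $G$ and the current sketch.

\paragraph{Running Time}
Where $|\varphi|\ge e^{-2R^2}/2$, the tensors have norm and Lipschitz constant at most $1/\beta$. There they can be estimated from $\poly(1/\zeta)$ samples by Chebyshev's inequality. This lower bound on $|\varphi|$ holds throughout a scan, by induction on the radius. Indeed, $\log\varphi(\xi)+|\xi|^2/2$ vanishes at the origin together with its first two derivatives. Its third derivative along $G$ is $O(\beta)$ on the ball already scanned, and $\varphi$ is $1$-Lipschitz.

At each restart, some unit vector $u\in G$ has $u^\top\hat\bT\hat\bT^\top u\ge2\lambda_0\ge u^\top(Y+\lambda_0I)u$. So $\det(Y+\lambda_0I)$ at least doubles. As each restart adds $O(\beta^{-2})$ to $\|Y\|$, there are $O(n\log(1/\beta))$ restarts. We may assume that all estimates are accurate.

\paragraph{Case 1: Some Triggering Tensor Has $\|\bT_V\|\ge\zeta$}
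Here $\bT=\bT_V+\bT_W$ is the true tensor. Its contraction is $H_V\oplus H_W$, where the blocks depend on $g_V$ and $g_W$ respectively. Write $g_V=ru$ with $|u|=1$. By equivalence of norms in constant dimension, with constant probability $\bT_V(u,\dots,u,\cdot,\cdot)$ has an eigenvalue $\lambda$ with $|\lambda|=\Omega(\zeta)$.

The radius $r$ is independent of $u$ and $H_W$, has bounded density, and lies in $[1,2]$ with constant probability. Since $t\ge3$, with constant probability the eigenvalue $r^{t-2}\lambda$ of $H_V$ is at distance $\Omega(\zeta/n)$ from the spectrum of $H_W$ on $W$. The estimated matrix is within $\zeta^2\poly(n)$ of $H_V\oplus H_W$. So it has an eigenpair $(\hat\lambda,\hat u)$ with $|\hat\lambda-r^{t-2}\lambda|\le\zeta^2\poly(n)$ and $|(H_W-\hat\lambda)\hat u_W|\le\zeta^2\poly(n)$. Thus $|\hat u_W|\le\zeta\poly(n)\le\eta$, which is (i).

\paragraph{Case 2: All Triggering Tensors Have $\|\bT_V\|<\zeta$}
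Then $Y$ is always within $\zeta\poly(n/\beta)$ of a positive semidefinite matrix that vanishes on $V$. By the spectral gap and the Davis--Kahan theorem, each projector used is within $\zeta'=\zeta\poly(n/\beta)$ of the projector on a subspace containing $V$. The latter fixes $M_V$ and does not increase $\|M_W\|$. The errors add over the restarts, which proves the two inequalities in (ii). It also gives an orthogonal map $O$ with $\|O-I\|=O(\zeta')$ and $OV\subseteq G$.

After the last scan, all derivatives of $\log\varphi+|\xi|^2/2$ along $G$, of orders $0,\dots,C$, are $O(R^3\beta)$ on the scanned ball. For large $K_3$, this remains true for the characteristic function of $Ox$. The derivatives of positive order now split along $G=OV\oplus(G\cap OW)$, so the same bounds hold for each of the two factors. Order zero follows by integrating the gradient. After exponentiation, the characteristic function of each factor and its first $C$ derivatives are within $\poly(n)\beta$ of their Gaussian values. For large $K_2$, this implies that the sketch is $2R$-matched. \qed

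\subsection{Proof of Lemma~\ref{lm:notflat}}

Let $(\theta,\tau)$ range over the compact set in Definition~\ref{def:flat}. On this set $|\tau|\ge1/n$. Write $\xi=M^\top\tau$, and let $u=\nabla\log|\varphi^\theta|(\xi)$ wherever $\varphi^\theta(\xi)\ne0$. By \eqref{eq:stein}, $|u_W+\xi_W|\le|\tau|/100$. Since $u_V$ and $\xi_W$ lie in $U+V$,
\begin{equation}\label{eq:sound}
\dist(u_{U^\perp},U+V)\le|\tau|/100 .
\end{equation}

Choose $\theta$ for which flatness fails, and choose $\tau$ maximizing $|\varphi^\theta(M^\top\tau)|$ in the allowed range. On the boundary $|\tau|_\Sigma=\sqrt L$, this quantity is $O(e^{-L/2})$ by \eqref{eq:low}. So the only constraint that can be active at the maximizer is $|\tau|\le c_0$. Hence $Mu=\lambda\tau$ for some $\lambda\ge0$, and
\[
u+\xi=u_{U^\perp}+M^\top\tau',\qquad\tau'=\tau+\lambda(MM^\top)^{-1}\tau,\qquad|\tau'|\ge|\tau| .
\]
Projecting on $W$ gives $|u_{U^\perp}|\ge|M_W^\top\tau'|-|\tau|/100\ge|\tau|/2$.

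The algorithm estimates $\varphi^\theta$ and its gradient on a fine net of pairs $(\theta,\tau)$. It uses the empirical means of $\exp(\theta\cdot Mx-|M^\top\theta|^2/2+i\xi\cdot x)\,(1,x)$. With the factor $\one_{\Omega_V\cap\Omega_W}$ inserted, these variables have the desired means. Their second moments, and the Lipschitz constants of their means in $(\theta,\tau)$, are then $e^{O(L)}$, by Cauchy--Schwarz and Lemma~\ref{lm:tilt} at $4\theta$. So a net and a sample of size $e^{O(L)}$ suffice, with an implied constant independent of $K_1$. For large $K_1$, all samples lie in $\Omega_V\cap\Omega_W$ with high probability, so the indicator need not be known.

The algorithm selects a net point whose estimates satisfy $|\hat\varphi|\ge e^{-L/4}/2$ and $|\hat u_{U^\perp}|\ge|\tau|/4$. One exists near the maximizer. At any such point the accuracy above ensures $|\hat u-u|\le|\tau|/100$. By \eqref{eq:sound}, the vector $\be=\hat u_{U^\perp}/|\hat u_{U^\perp}|$ is within distance $0.08$ of $U+V$. Its gain is therefore at least $1/2$. \qed

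\subsection{Proof of Lemma~\ref{lm:witness}}

Draw $N=\poly(n)$ samples $x_i$. For the analysis, mark each as an \emph{inlier} with probability $(d\cP/d\cQ)(x_i)$. By Chebyshev's inequality, we may assume that the inliers, with weight $1/N$ each, satisfy the second witness property with $2K_*$. We may also assume that their weight on each of the two events used below is within $\alpha/2$ of its $\cP$-measure.

Write $x=x'+x''$, with $x'\in V'$ and $x''\perp V'$, and let $T_0$ be a large constant. The algorithm runs one of the following two procedures, chosen by a fair coin.

\paragraph{Case 1: $\cP(|x'|>T_0)\ge\alpha$}
Let $q=\lceil48k/\alpha\rceil$ and $K'=32K_*/\alpha$. Start with weights $\omega_i=1/N$, and let $X=\sum_i\omega_ix_ix_i^\top$. While $X$ has at least $q$ eigenvalues above $K'$, take its top $q$ eigenpairs $(\lambda_l,v_l)$ and set
\[
s(x)=\sum_{l\le q}(v_l\cdot x)^2/\lambda_l,\qquad\omega_i\leftarrow\omega_i\Big(1-s(x_i)\big/\max_{i':\,\omega_{i'}>0}s(x_{i'})\Big).
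\]
This stops within $N$ steps. Output a random one of the fewer than $q$ eigenvectors with eigenvalue above $K'$.

Let $X'$ and $X''$ be the weighted second-moment matrices of $x'$ and $x''$ over the inliers. At all times $X''\preceq2K_*I$ and $X'\preceq2X+4K_*I$, and $X'$ has rank at most $k$. Hence, in each step,
\[
\sum_{\rm inliers}\omega_is(x_i)\le6k+4qK_*/K'\le\alpha q/4,\qquad\text{whereas}\qquad\sum_i\omega_is(x_i)=q .
\]
So the inliers lose total weight at most $\alpha/4$. At the end, $\operatorname{tr}X'\ge\alpha T_0^2/4$. Thus $X'$ has a unit eigenvector $u\in V'$ with eigenvalue $\lambda'\ge\alpha T_0^2/(4k)$. Every unit vector $v$ orthogonal to the candidate eigenvectors satisfies $\lambda'(u\cdot v)^2\le2K'+4K_*$. For large $T_0$, this gives $(u\cdot v)^2\le1/2$. Hence some candidate has gain at least $(2q)^{-1/2}$.

\paragraph{Case 2: $\cP(|x'|>T_0)<\alpha$}
Keep as inliers only those with $|x'|\le T_0$. Let $H(x)$ be the vector of orthonormal Hermite polynomials on $U^\perp$ of degrees $1,\dots,j$. Each is a product of Hermite polynomials in $x'$ and in $x''$. There are constantly many possible first factors, and they are bounded on the inliers. Hence $\frac1N\sum_{\rm inliers}H(x_i)H(x_i)^\top\preceq K''I$ for a constant $K''$. With $\lambda^2=\alpha/(4K'')$, solve the concave program
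\[
\max_{0\le\omega_i\le1/N}\ \sum_i\omega_i-\lambda\Big|\sum_i\omega_iH(x_i)\Big| .
\]
Let $t$ be the inlier weight missing at the optimum. Restoring it adds $t$ to the first term and, by Cauchy--Schwarz, at most $\lambda\sqrt{K''t}$ to the penalty. So $t\le\lambda^2K''=\alpha/4$. The normalized weights therefore define a distribution $\cQ'$ with $\cQ'(x'\in S)\ge\cN(S^\alpha)+2\alpha$. Since the optimum is nonnegative, $|\E_{\cQ'}H|\le1/\lambda$.

By Fact~\ref{fact:mom}(i), the part of $\E_{\cQ'}H$ supported on $V'$ has norm greater than $1/j$. Identify each degree-$l$ block of $\E_{\cQ'}H$ isometrically with a symmetric tensor $\bT_l$. For some $l\le j$, the restriction of $\bT_l$ to $V'$ has norm at least $j^{-3/2}$, while $\|\bT_l\|\le1/\lambda$. Guess $l$ and flatten $\bT_l$ along its first index. Output a left singular vector, chosen with probability proportional to its squared singular value. For the correct $l$, its expected squared gain is at least $\lambda^2/j^3$. The gain is thus at least a constant with constant probability. \qed

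\subsection{Proof of Lemma~\ref{lm:update}}

Let $\Gamma^+,B^+$ be the Gram matrices of $M^+_V,M^+_W$. Since $\be\perp U$, we have $\Gamma^++B^+=\operatorname{diag}(\Gamma+B,1)$. Also $\|B^+\|\le3$, and
\[
\det B^+=\det B\cdot\dist(\be,U+V)^2\le(1-c_1^2)\det B .
\]
As $\det B\ge2^{-k}$, a small enough $\kappa$ ensures $\det(B^++\kappa I)\le(1-c_1^2/2)\det B$.

Let $J=(B^++\kappa I)^{-1/2}$. The matrix $J\Gamma^+J$ has rank at most $k$. Let $\Pi$ have $k$ orthonormal rows whose span contains its range, and put $A^*=\Pi J$. Then $\|A^*\|\le\kappa^{-1/2}$ and $A^*B^+A^{*\top}\preceq\frac3{3+\kappa}I$. The polynomial $\pi(A)=\det(I+A\Gamma^+A^\top)$ satisfies
\[
\pi(A^*)=\frac{\det(\Gamma^++B^++\kappa I)}{\det(B^++\kappa I)}\ge\frac{\det(\Gamma+B)}{(1-c_1^2/2)\det B}\ge\frac{e^{\Phi(M)}}{(1-c_1^2/2)(1+\kappa)^k}\ge e^{\Phi(M)+c_1^2/3}
\]
for small $\kappa$. On the box from which $A$ is drawn, $\pi(A)=O(\det(I+\Gamma^+))=O(\pi(A^*))$. Since $\pi$ has degree at most $2k$, its gradient on the box is also $O(\pi(A^*))$. Both conclusions therefore hold on a ball of constant radius about $A^*$. \qed

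\section{Omitted Proofs from Section~\ref{sec:local}}\label{app:local}

\subsection{Proof of Theorem~\ref{th:dichotomy}}

Let $n$ be a large constant multiple of $d/(\sigma\eps\eta)$. The covariance of $x$ is block diagonal for $V\oplus W$, and lies between $\sigma^2I$ and $2I$. Exact centering and whitening therefore give a normalized instance with the same $V$. This instance contains an independent $\cN(0,\sigma^2I/2)$ summand. The procedure below uses $\poly(n)$ samples. By Fact~\ref{fact:tv}, sufficiently accurate empirical whitening changes its success probability and the errors of its hypotheses negligibly. We may thus assume exact whitening.

Start with $M=0$ and perform the following round $O(\log n)$ times. Recorded vectors are projected on the original $d$ coordinates and normalized.
\begin{enumerate}[leftmargin=*]
\item If $\|M\|\ge10/\eta$, record its top right singular vector and stop.
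\item Apply Theorem~\ref{th:match} with accuracy $\eta'$, a sufficiently small inverse polynomial in $n$. Record the list and replace $M$ by $M'$. Use only $x_G$ for the rest of this round.
\item Append $k$ independent standard Gaussian coordinates to $x$; they become part of $W$. Append to $M$ a $k\times k$ block with entries uniform in $[-2,2]$.
\item Learn and record a classifier $\hat h(Z)$ of error at most $\Psi+1/n$.
\item With probability $1/2$, obtain $\be$ from Lemma~\ref{lm:notflat}. Otherwise, let $z$ be the value of $Z$ on a random example misclassified by $\hat h$, and let $s$ be a random sign. Obtain $\be$ by applying Lemma~\ref{lm:witness} to the law of $x_{U^\perp}$ given $Z=z$ and $y=s$.
\item Update $M$ as in Lemma~\ref{lm:update}.
\end{enumerate}
For Step 4, take majority votes in cubes of side $n^{-2}$ within $[-n^3,n^3]^k$. This suffices because $\int|\nabla m_s|\le\sqrt k/\rho$ and $\E|Z|=O(n)$.

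Suppose that a round begins with $B\preceq(1+\kappa/4)I$. We claim that with constant probability it either records a desired output, or restores this invariant and increases $\Phi$ by at least $c_1^2/8$.

If Step 1 stops, the singular vector has $W$-component at most $2/\|M\|\le\eta/5$, as desired. Outcome (i) in Step 2 is also a desired output, so assume outcome (ii). Steps 3--6 use $\poly(n)$ samples, independently of $\eta'$. By Fact~\ref{fact:tv}, we may analyze them with $Ox$ and $OV$ in place of $x$ and $V$. Passing between the two instances changes $B$, $\Phi$ and the errors of all hypotheses by at most $\eta'\poly(n)$, which is negligible.

Before Step 3, then, $B\preceq(1+\kappa/2)I$. With constant probability the appended block is close to $((1+3\kappa/4)I-B)^{1/2}$, so the new sketch has $I/2\preceq B\preceq(1+\kappa)I$. This step leaves $\Phi$ unchanged. The new sketch is $R$-matched: expand a test polynomial in Hermite polynomials of the new coordinates, and use that the old sketch was $2R$-matched.

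If $\hat h$ is not a desired output, then $\Psi\ge(1+\mu)\err(f)+1/n$. If $M$ is not flat, Lemma~\ref{lm:notflat} applies. If $M$ is flat, Theorem~\ref{th:structure} applies. In that case the point $z$ has density at least $\min(m_+,m_-)/\err(\hat h)$, and $\err(\hat h)\le2\Psi$. So $z\in\mathcal G$ with probability at least $\mu/32$, and $s$ is the right sign with probability at least $1/2$.

To sample the conditional law, accept $(x,y)$ with probability $\one_{y=s}\exp(-|Mx-z|^2/(2\rho^2))$. The acceptance rate is $(2\pi\rho^2)^{k/2}m_s(z)\ge1/\poly(n)$. This also bounds the moments of the conditional law, so Lemma~\ref{lm:witness} applies. In either case $\be$ has gain at least $c_1$ with constant probability, and Lemma~\ref{lm:update} proves the claim.

As long as Step 1 does not stop, $\Phi=O(\log n)$. So $O(\log n)$ successful rounds must produce a desired output. One run therefore succeeds with probability $n^{-O(1)}$. We return the union of the lists from $\poly(n)\log(2/\delta)$ independent runs. \qed

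\subsection{Proof of Theorem~\ref{th:smooth}}

We use induction on an upper bound $r\le k$ for $\dim V$. If $r=0$, then $f$ is constant and the empirical majority label suffices. Let $r\ge1$. It is enough to succeed with probability $2/3$, since repetition and validation amplify the confidence.

For a unit vector $v$, define the \emph{slab learner} as follows. Divide $[-10/\eps,10/\eps]$ into $N_0=O(1/(\eps^2\sigma))$ intervals $J$ of length at most $\eps\sigma/(20\Lambda)$. For each interval in which $v\cdot x$ falls sufficiently often, run the learner for $r-1$, with accuracy $\eps/10$, on $(x_{v^\perp},y)$ conditioned on $v\cdot x\in J$. Predict arbitrarily elsewhere. With $N_1=\poly(d/(\sigma\eps))$ samples and probability at least $0.9$, every interval of mass at least $\eps/(10N_0)$ is treated and every call succeeds.

Suppose that $v\in V$. The conditioning involves only $(x_0)_V$ and $g\cdot v$. So each conditional instance is $\sigma$-smoothed and factorizable, with relevant subspace $V\cap v^\perp$. Fix $t_J\in J$ and compare with the regular function $f_J(x')=f(x'+t_Jv)$. Apply Definition~\ref{def:reg} conditionally on $x_0$. It shows that, over all intervals together, $f_J(x_{v^\perp})\ne f(x)$ has probability at most $\eps/20$. Untreated points have mass at most $\eps/5$. Summing over the intervals, the error is at most
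\[
(1+\mu)\big(\err(f)+\eps/20\big)+\eps/10+\eps/5\le(1+\mu)\err(f)+\eps/2 .
\]

Now let $v$ be within distance $\eta$ of $V$. There is an orthogonal map $O$ with $\|O-I\|=O(\eta)$ and $v\in OV$. The preceding analysis applies to $(Ox,y)$, with comparator $f\circ O^{-1}$. Choose $\eta$ to be an inverse polynomial so small that the total variation distance in Fact~\ref{fact:tv} is at most $\eps/(100N_1)$. Then, with probability at least $0.8$, the slab learner has error at most $(1+\mu)\err(f)+3\eps/4$ on the actual instance.

Run Theorem~\ref{th:dichotomy} with this $\eta$, accuracy $\eps/2$ and confidence $0.99$. Run the slab learner for each vector in its list. Among all resulting hypotheses, including those in the list, select one within $\eps/4$ of the best, using fresh examples. The recursion has depth at most $k$, so the total time is polynomial. \qed

\section{Proof of Theorem~\ref{th:main}}\label{app:main}

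Set $\sigma=\gamma\eps/(10k)$ and add independent $\cN(0,\sigma^2I)$ noise to each example. By Markov's inequality, $\Pr[\sigma|g_V|\ge\gamma]\le\eps/10$. So $f$ has error at most $\opt+\eps/10$ on the smoothed instance. Apply Theorem~\ref{th:smooth} with accuracy $\eps/4$ and failure probability $\delta/2$. Let the resulting hypothesis add the same kind of noise to its input. This randomized hypothesis has error at most $(1+\mu)\opt+\eps/2$ on the original distribution.

By Markov's inequality, fixing its internal randomness increases the error by at most $\eps/4$ with probability $\Omega(\eps)$. Try $O(\log(2/\delta)/\eps)$ independent choices, and select one within $\eps/4$ of the best on fresh examples. With probability at least $1-\delta$, the resulting deterministic hypothesis has error at most $(1+\mu)\opt+\eps$. \qed

\end{document}
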